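\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\bbR{\mathbb{R}}
\def\calG{\mathcal{G}}
\def\calV{\mathcal{V}}
\def\pa{\mathrm{pa}}
\def\ch{\mathrm{ch}}
\def\sur{\mathrm{sur}}
\def\opa{\overline{\mathrm{pa}}}
\def\och{\overline{\mathrm{ch}}}
\def\osur{\overline{\mathrm{sur}}}
\def\spn{\mathrm{span}}
\def\hat{\widehat}

\title{Linear Causal Representation Learning by Comparing Environments: A Short Proof of Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear causal representation learning (CRL) seeks latent features and their causal graph from linear mixtures observed in several environments. Chen, Liu and Wang showed that both are identifiable up to surrounded-node ambiguity, even when the non-Gaussian noise distributions change freely between environments. The difficulty is that independent component analysis (ICA) leaves a separate unknown permutation in each environment. In this paper, we give a short proof of their theorem in full generality. Comparing each environment with a fixed reference cancels the mixing matrix, and the diagonal of the resulting matrix identity shows that all the permutations agree. One equality of subspaces then identifies both the graph and the features. The proof uses no induction, and it includes a proof of the ICA statement that it needs. The same comparison gives a recovery procedure in which the environments are aligned by bipartite matching.
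\end{abstract}

\section{Introduction}
\label{sec:intro}

Causal representation learning (CRL) asks when low-level measurements determine the latent variables behind them, together with the causal relations among those variables \citep{scholkopf2021}. One dataset is not enough, even in a linear model with non-Gaussian noise. Independent component analysis (ICA) recovers the noise variables, but it cannot separate the causal mechanism from the mixing map. Data from heterogeneous environments can separate them, provided that we know which noise variable in one environment corresponds to which in another. This paper shows that acyclicity alone settles the correspondence, in a few lines.

\subsection*{Literature overview}

Many identifiability results for CRL with linear mixing assume single-node interventions \citep{squires2023,varici2023}. The surrounding sets that describe the ambiguity left by soft interventions come from \citet{varici2023}. For single-node interventions and generic parameters, \citet{leyes2024} align the ICA factors of each environment by comparing them with those of an observational environment. More recently, \citet{lee2026} study a small number of multi-node interventions, and \citet{ng2026} treat nonparametric mixing under sufficient-change conditions involving derivatives up to third order. The hypotheses of these works differ from those considered here.

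Two papers are closest to ours. \citet{jin2023} prove identifiability from general environments under a node-level non-degeneracy condition. They assume that the noise components have distinct distributions that do not change with the environment, so each component can be recognized by its distribution. \citet{tchen2024} also align components through their distributions. \citet[Theorem~2.7]{chen2026} remove these restrictions on the noise. Theirs is the theorem that we reprove, and theirs is the only earlier proof of it known to us. It quotes ICA identifiability and establishes three auxiliary lemmas. It then aligns the permutations by an induction that uses non-degeneracy to locate a root, relabels that root and deletes it. An argument adapted from \citet{jin2023} identifies the features, and a separate reduction handles rectangular mixing matrices.

\subsection*{Our contributions}

\begin{itemize}
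\item We replace the induction and its three lemmas by one matrix identity, equation~\eqref{eq:ratio}, of which only the diagonal is inspected. This step does not use non-degeneracy. The graph and the features are then read from one equality of subspaces. Square and rectangular mixing matrices are treated together. The whole proof is in Appendix~\ref{app:identifiability}.
\item We make the argument constructive in Section~\ref{sec:alg}. After one ICA per environment, recovery needs only bipartite matching, a topological sort and linear algebra. The identifiability proof does not depend on this section.
\end{itemize}

The ingredients have earlier sources. That only one row permutation of an invertible triangular matrix has a nowhere-zero diagonal is the observation behind LiNGAM \citep{shimizu2006}. In the form used here, it is also the classical uniqueness of the permutation in a Bruhat decomposition. Taking the span of a node's rows over the environments is the idea of \citet{jin2023}. The ICA lemma is classical \citep{comon1994,eriksson2004}; see \citet{forre2026} for a recent exposition. We prove it by the Hessian method of \citet{theis2004}. What we add is the application of the LiNGAM observation to the \emph{ratio of two environments}, where it is available although the causal variables are hidden, and the short proof that results.

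\paragraph{Notation}
Let $[d]\coloneqq\{1,\dots,d\}$. For a directed acyclic graph (DAG) $\calG$ on $[d]$, let $\pa(j)$ and $\ch(j)$ be the parents and children of $j$, and let $\sur(j)\coloneqq\{l\in\pa(j):\ch(j)\subseteq\ch(l)\}$. A bar adds the node itself, as in $\opa(j)\coloneqq\pa(j)\cup\{j\}$. A subscript indicates a graph other than $\calG$. Since no parent of $j$ is a child of $j$, the definition of $\sur$ can be restated as
\begin{equation}\label{eq:sur}
\osur(j)=\bigcap_{i\in\och(j)}\opa(i).
\end{equation}
For $S\subseteq[d]$, we write $\bbR^{S}$ for the space of row vectors of length $d$ that vanish outside $S$. Row $i$ of a matrix $A$ is $A_{i,\cdot}$, and $A^{+}$ is its pseudoinverse. A square matrix is \emph{monomial} if it has exactly one nonzero entry in each row and each column.

\section{Problem Setup and Identifiability Analysis}
\label{sec:setup}

We work in the model of \citet{chen2026}. In environment $k\in[K]$, the latent features $y^{(k)}\in\bbR^d$ and the observation $x^{(k)}\in\bbR^p$ satisfy
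\begin{equation}\label{eq:dgp}
y^{(k)}=W^{(k)\top}y^{(k)}+\Omega^{(k)}z^{(k)},\qquad x^{(k)}=Hy^{(k)}.
\end{equation}
Here $\Omega^{(k)}$ is diagonal with positive diagonal entries, and $W^{(k)}_{j,i}\neq0$ exactly when $j\in\pa(i)$. Neither the DAG $\calG$ nor the matrix $H$ depends on $k$. With $U^{(k)}\coloneqq(\Omega^{(k)})^{-1}(I-W^{(k)})^\top$, the structural equations read $z^{(k)}=U^{(k)}y^{(k)}$. Every $U^{(k)}$ is invertible, and is lower triangular when the nodes are listed in a topological ordering of $\calG$.

\begin{assumption}\label{assmp:noise}
For each $k$, the components of $z^{(k)}$ are independent and non-constant, and no two of them are Gaussian.
\end{assumption}

\begin{assumption}\label{assmp:degeneracy}
For each $i$, the rows $U^{(k)}_{i,\cdot}$, $k\in[K]$, span a space of dimension $|\pa(i)|+1$.
\end{assumption}

\begin{assumption}\label{assmp:rank}
The matrix $H\in\bbR^{p\times d}$ has rank $d$.
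\end{assumption}

No densities or moments are assumed. Non-constancy is the usual convention in ICA and is implicit in \citet{chen2026}. It is needed, since the edges leaving an identically zero feature cannot be detected. The rows in Assumption~\ref{assmp:degeneracy} all lie in $\bbR^{\opa(i)}$, so that assumption says
\begin{equation}\label{eq:span}
\spn\{U^{(k)}_{i,\cdot}:k\in[K]\}=\bbR^{\opa(i)}.
\end{equation}

We compare the true model with a candidate model, whose objects carry hats. Both extract their features from the same observation: $y^{(k)}=H^+x^{(k)}$ and $\hat y^{(k)}=\hat H^+x^{(k)}$.

\begin{definition}[Equivalence up to surrounded-node ambiguity]\label{def:sur}
Number the nodes of $\calG$ in a topological ordering. The relation $(\hat y^{(k)},\hat\calG)\sim_\sur(y^{(k)},\calG)$ means that, after one relabeling of the candidate's nodes,
\begin{itemize}
\item $\hat\calG=\calG$, and
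\item $\hat y^{(k)}=By^{(k)}$ for all $k$, where $B$ is a single invertible lower triangular matrix with $B_{j,\cdot}\in\bbR^{\osur(j)}$ for all $j$.
\end{itemize}
\end{definition}

Thus $\hat y_j^{(k)}$ may involve only the $y_l^{(k)}$ with $l\in\osur(j)$. This is the relation of \citet{jin2023}, and it is the one used in the proof and the worked example of \citet[Appendices~B and~F.1]{chen2026}, whose Definition~2.6 prints the two indices of $B$ in the opposite order. We can now state their theorem, which we prove in Appendix~\ref{app:identifiability}.

\begin{theorem}\label{thm:identifiability}
Suppose that two instances of Model~\eqref{eq:dgp} satisfy Assumptions~\ref{assmp:noise}--\ref{assmp:rank} and give the same distribution of $x^{(k)}$ for every $k\in[K]$. Then $(\hat y^{(k)},\hat\calG)\sim_\sur(y^{(k)},\calG)$.
\end{theorem}

The idea is easiest to see when $p=d$. ICA finds the rows of $U^{(k)}H^{-1}$ up to order and scale, and the unknown factor $H^{-1}$ conceals the triangular shape of $U^{(k)}$. That factor is absent from the ratio
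\[
\bigl(U^{(k)}H^{-1}\bigr)\bigl(U^{(1)}H^{-1}\bigr)^{-1}=U^{(k)}(U^{(1)})^{-1},
\]
which is triangular. If environments $k$ and $1$ list their rows in different orders, a zero therefore appears on the diagonal of the ratio.

\begin{remark}
The original statement also asks for $K\geq d$. Our proof uses the number of environments only through Assumption~\ref{assmp:degeneracy}. As in the earlier proofs, that assumption applies to the candidate too. Otherwise two independent features $(y_1,y_2)$ could be replaced by $(y_1,y_1+y_2)$, which creates an edge of constant weight.
\end{remark}

\section{The Resulting Linear CRL Algorithm}
\label{sec:alg}

In this section, we turn the proof into a procedure whose input is the exact distributions of the observations. Express every $x^{(k)}$ in a fixed basis of the span of the support of $x^{(1)}$, so that $p=d$. For each $k$, let $N^{(k)}$ be any ICA solution, that is, an invertible matrix for which $N^{(k)}x^{(k)}$ has independent components. Throughout, $C^{(k)}$ denotes the current value of $N^{(k)}(N^{(1)})^{-1}$. There are three subroutines.

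\begin{enumerate}
\item \textbf{Alignment and ordering.} For each $k\geq2$, permute the rows of $N^{(k)}$ so that $C^{(k)}$ has no zero on its diagonal. Then apply one common row permutation to all the $N^{(k)}$ so that every $C^{(k)}$ is lower triangular.
\item \textbf{Pruning.} Let $\calV_i\coloneqq\spn\{C^{(k)}_{i,\cdot}:k\in[K]\}$. For $j<i$, put the edge $j\to i$ in $\hat\calG$ exactly when some vector of $\calV_i$ has its last nonzero entry in position $j$.
\item \textbf{Disentanglement.} For each $j$, choose $b_j\in\bigcap_{i\in\och_{\hat\calG}(j)}\calV_i$ with $j$-th entry $1$, and set $\hat y^{(k)}_j\coloneqq b_jN^{(1)}x^{(k)}$.
\end{enumerate}

Subroutine~1 consists of $K-1$ bipartite matchings and one topological sort. It takes the place of the $d$ rounds of ICA, independence testing and projection in the \texttt{CREATOR} algorithm of \citet{chen2026}. Subroutine~2 restates their rank test. Subroutine~3 is the intersection step used by them and by \citet{jin2023}, with a normalization that keeps the recovered features linearly independent. The next theorem is proved in Appendix~\ref{app:alg}.

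\begin{theorem}\label{thm:alg}
Under Model~\eqref{eq:dgp} and Assumptions~\ref{assmp:noise}--\ref{assmp:rank}, all three subroutines can be carried out, and every possible output satisfies $(\hat y^{(k)},\hat\calG)\sim_\sur(y^{(k)},\calG)$.
\end{theorem}

\section{Discussion}

The proof separates the roles of the hypotheses. Non-Gaussianity identifies the noise variables within an environment. A shared mixing matrix and a shared topological ordering align them across environments. Non-degeneracy enters only at the end, to expose the parent sets. We never use that an edge has nonzero weight in every environment, so both theorems also allow hard interventions that delete edges, as long as \eqref{eq:span} holds for the union graph.

Our results concern exact distributions. With finite samples, the matching in subroutine~1 could be replaced by a weighted assignment problem, as in LiNGAM. We have not studied the statistical behavior of such an estimator.

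\appendix

\section{Proof of Theorem~\ref{thm:identifiability}}
\label{app:identifiability}

We begin with the classical ICA lemma. \citet{chen2026} quote this result, and a reader who accepts it may skip its proof. That proof uses two textbook facts. A random variable whose characteristic function is smooth near $0$ has moments of all orders \citep[Section~2.3]{lukacs1970}, and a Gaussian distribution is determined by its moments \citep[Section~30]{billingsley1995}.

\begin{lemma}\label{lem:ica}
Let $z\in\bbR^d$ have independent non-constant components, at most one of them Gaussian. If $M$ is invertible and $Mz$ has independent components, then $M$ is monomial.
\end{lemma}

\begin{proof}
For row vectors $s$ near $0$, the continuous logarithm of the characteristic function of $z$ is $\psi(s)=\sum_j\psi_j(s_j)$, where $\psi_j$ is that of $z_j$. Since $Mz$ has independent components, $\psi(tM)$ is likewise a sum of functions of the individual coordinates of $t$. Its mixed second derivatives therefore vanish. For any two distinct rows $u,v$ of $M$, this says that
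\begin{equation}\label{eq:hessian}
\sum_{j=1}^d u_jv_j\,\psi_j''(s_j)=0\qquad\text{on a cube around }0.
\end{equation}
Derivatives are taken in the sense of distributions, so no smoothness is assumed.

Suppose that $u_jv_j\neq0$. Differentiating \eqref{eq:hessian} in $s_j$ gives $\psi_j'''=0$, so $\psi_j$ is a polynomial of degree at most two near $0$. Then $z_j$ has all moments and its cumulants beyond the second vanish, so it is Gaussian. There is thus only one such $j$, and \eqref{eq:hessian} reduces to $u_jv_j\operatorname{var}(z_j)=0$, a contradiction. Hence the $d$ nonzero rows of $M$ have disjoint supports in $[d]$, and $M$ is monomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identifiability}]
Number the nodes of $\calG$ in a topological ordering, so that every $U^{(k)}$ is lower triangular.

\medskip\noindent\emph{Step 1: ICA in each environment.}
The support of $z^{(1)}$ is a product of sets with at least two points each, so it spans $\bbR^d$. The support of $x^{(1)}$ therefore spans the column space of $H$, and for the same reason that of $\hat H$. Hence $H=\hat HB$ for an invertible matrix $B$, and $\hat y^{(k)}=By^{(k)}$ for all $k$. Define the invertible matrix $M^{(k)}$ by
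\begin{equation}\label{eq:main}
\hat U^{(k)}B=M^{(k)}U^{(k)}.
\end{equation}
Then $M^{(k)}z^{(k)}=\hat U^{(k)}\hat H^+x^{(k)}$ is distributed as the candidate's noise, so $M^{(k)}$ is monomial by Lemma~\ref{lem:ica}. Relabeling the candidate's nodes by a permutation matrix $P$ replaces $(\hat U^{(k)},B,M^{(k)})$ by $(P\hat U^{(k)}P^\top,PB,PM^{(k)})$. We relabel so that $M^{(1)}$ is diagonal.

\medskip\noindent\emph{Step 2: Every $M^{(k)}$ is diagonal.}
Eliminating $B$ between \eqref{eq:main} for environment $k$ and for environment $1$ gives
\begin{equation}\label{eq:ratio}
\hat U^{(k)}(\hat U^{(1)})^{-1}M^{(1)}=M^{(k)}\,U^{(k)}(U^{(1)})^{-1}.
\end{equation}
The three factors on the left are invertible, and are lower triangular in a topological ordering of $\hat\calG$. Their product therefore has no zero on its diagonal. Let the nonzero entry in row $i$ of $M^{(k)}$ lie in column $\sigma(i)$. The $(i,i)$ entry on the right is a multiple of the $(\sigma(i),i)$ entry of the lower triangular matrix $U^{(k)}(U^{(1)})^{-1}$. Hence $\sigma(i)\geq i$ for all $i$, and the permutation $\sigma$ is the identity.

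\medskip\noindent\emph{Step 3: The graph and the features.}
By \eqref{eq:main} and Step~2, $\hat U^{(k)}_{i,\cdot}B$ is a nonzero multiple of $U^{(k)}_{i,\cdot}$. Taking spans over $k$ and applying \eqref{eq:span} to both models, we obtain
\begin{equation}\label{eq:subspaces}
\bbR^{\opa_{\hat\calG}(i)}\,B=\bbR^{\opa(i)}\qquad\text{for all }i.
\end{equation}
In particular,
\begin{equation}\label{eq:rows}
B_{j,\cdot}\in\bbR^{\opa(i)}\qquad\text{whenever }j\in\opa_{\hat\calG}(i).
\end{equation}
The case $j=i$ shows that $B$ is lower triangular. As $B$ is invertible, $B_{j,j}\neq0$ for all $j$. Now \eqref{eq:rows} gives $\opa_{\hat\calG}(i)\subseteq\opa(i)$, and these sets have equal size by \eqref{eq:subspaces}. Thus $\hat\calG=\calG$. Consequently \eqref{eq:rows} holds for every $i\in\och(j)$, and \eqref{eq:sur} yields $B_{j,\cdot}\in\bbR^{\osur(j)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}
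\label{app:alg}

\begin{proof}
As in Step~1 above, the support of $x^{(1)}$ spans the column space of $H$, so $H$ is invertible in the chosen basis. The matrix $U^{(k)}H^{-1}$ is an ICA solution. By Lemma~\ref{lem:ica}, every solution has the form $N^{(k)}=M^{(k)}U^{(k)}H^{-1}$ with $M^{(k)}$ monomial. Throughout, label the true nodes by the current rows of $N^{(1)}$, so that $M^{(1)}$ is diagonal. With $L\coloneqq(M^{(1)}U^{(1)})^{-1}$, we have
\[
C^{(k)}=M^{(k)}U^{(k)}L,\qquad y^{(k)}=LN^{(1)}x^{(k)}.
\]

\emph{Subroutine 1.}
The matrix $U^{(k)}L$ is invertible, and is lower triangular in any topological ordering of $\calG$. By the argument of Step~2, $C^{(k)}$ has a nowhere-zero diagonal exactly when $M^{(k)}$ is diagonal. Exactly one row permutation achieves this. Once it is applied, \eqref{eq:span} gives
\[
\calV_i=\bbR^{\opa(i)}L,
\]
and any topological ordering makes all the $C^{(k)}$ lower triangular. Conversely, if they are all lower triangular, then $\dim(\calV_1+\dots+\calV_i)\leq i$ for each $i$. The set $\opa(1)\cup\dots\cup\opa(i)$ then has at most $i$ elements and contains $[i]$, so it equals $[i]$. The chosen ordering is therefore topological, and $L$ is lower triangular.

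\emph{Subroutine 2.}
Right multiplication by the invertible lower triangular matrix $L$ preserves the position of the last nonzero entry of a row vector. The positions that occur in $\calV_i$ are thus exactly the elements of $\opa(i)$, and $\hat\calG=\calG$.

\emph{Subroutine 3.}
By \eqref{eq:sur}, the intersection from which $b_j$ is chosen equals $\bbR^{\osur(j)}L$. For $\beta\in\bbR^{\osur(j)}$, the $j$-th entry of $\beta L$ is $\beta_jL_{j,j}$. Admissible choices therefore exist, and each has the form $b_j=B_{j,\cdot}L$ with $B_{j,\cdot}\in\bbR^{\osur(j)}$ and $B_{j,j}=1/L_{j,j}$. These rows form an invertible lower triangular matrix $B$, and $\hat y^{(k)}=BLN^{(1)}x^{(k)}=By^{(k)}$.
\end{proof}

\end{document}
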